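# The Exact Price of Using a Prior for α-Divergence Borrowing from Historical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of the power prior minimizes a weighted sum of KL divergences to the no-borrowing and full-borrowing posteriors, whatever the current data. Kimura and Bondell (2025) proposed extending this property to Amari's α-divergence. We determine how far such an extension can go when the two reference posteriors are normalized. For every α and every weight, we find the smallest factor within which the posterior of a single prior can minimize the criterion for all current likelihoods. With equal weights, this factor is 1 in the KL case $\alpha=-1$, at least 2 for every other α, and infinite outside $[-1,1)$. Whenever it is finite, it is attained by the ordinary power prior or by borrowing all or nothing. The factor 2 is already unavoidable in the Gaussian location model, for every bounded smooth $f$-divergence. With $K$ historical studies and equal weights, the optimal Hellinger factor is $K+1$.

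## 1 Introduction

A prior built from historical trials can be specified before a new study begins and then updated by Bayes' rule. The power prior of Ibrahim and Chen (2000) has a further attraction. Ibrahim et al. (2003) proved that, for every current data set, its posterior is the best Kullback–Leibler (KL) compromise between ignoring and pooling the historical data.

Kimura and Bondell (2025) replace KL by the α-divergence in order to gain robustness, and extract a generalized power prior from the minimizer. That extraction uses unnormalized posterior kernels. Normalizing constants do not affect the KL minimizer, but they affect all the others, and they depend on the current data. We therefore ask whether any prior is optimal, or nearly optimal, for the α-divergence to the actual posteriors.

**Contributions.**

- **Exact approximation factor.** We compute the best worst-case factor over all priors, for all α and all weights, and identify an optimal prior.
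- **Limits of the generalized power prior.** For $|\alpha|<1$, its factor is never smaller than that of discarding the historical data. It diverges as $\alpha\downarrow-1$, while the factor of the ordinary power prior stays bounded.
- **Gaussian lower bounds.** In the location model, we find the exact minimax regret for $0\le\alpha<1$ and show that no bounded smooth $f$-divergence avoids the obstruction.
- **Several studies.** The loss grows linearly in the number of studies, with an exact constant for $0\le\alpha<1$.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 states the main theorem and Section 4 illustrates it. Section 5 treats the Gaussian model, Section 6 treats several studies, and Section 7 concludes. Proofs are in the supplementary material.

## 2 Background

Let $\pi_0>0$ be a baseline probability density on $\Theta$. Let $L_0>0$ be the historical likelihood, with $\int L_0\pi_0<\infty$, and let $\pi_1\propto L_0\pi_0$ be the historical posterior. For a density $\pi$ and a current likelihood $L\ge0$, write $\pi^L=L\pi/\int L\pi$. The no-borrowing and full-borrowing posteriors are $p_0=\pi_0^L$ and $p_1=\pi_1^L$. Fix $\xi\in(0,1)$, and put $w_0=1-\xi$ and $w_1=\xi$.

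**Definition 1 (α-divergence criterion).** With $z=(1+\alpha)/2$, let
$$D_\alpha[g\|p]=\frac{1-\int g^{1-z}p^z}{z(1-z)},$$
with $D_{-1}[g\|p]=D_{\rm KL}[g\|p]$ and $D_1[g\|p]=D_{\rm KL}[p\|g]$. Define
$$J(g)=\sum_i w_iD_\alpha[g\|p_i],\qquad J^*=\min_gJ(g),$$
where the minimum is over probability densities.

**Theorem 1 (Ibrahim et al., 2003).** If $\alpha=-1$, the power prior $\pi_{\rm PP}\propto L_0^\xi\pi_0$ satisfies $J(\pi_{\rm PP}^L)=J^*$ for every $L$.

For other α, the minimizer is a normalized power mean (Amari, 2007; see also Koliander et al., 2022, and Tang et al., 2026). Put
$$M=\Big(\sum_iw_ip_i^z\Big)^{1/z},\qquad N=\int M,\qquad g^*=M/N.$$
For $\alpha\ne\pm1$, substitution gives
$$J(g)=\frac{1-N^z\int g^{1-z}(g^*)^z}{z(1-z)},\qquad J^*=J(g^*)=\frac{1-N^z}{z(1-z)}.\tag{1}$$
The mixture $g^*$ is also the minimizer at $\alpha=1$.

The generalized power prior of Kimura and Bondell (2025) is $\pi_{\rm GPP}\propto\pi_0(1-\xi+\xi L_0^z)^{1/z}$. With $B=\int L_0p_0$, its posterior is
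$$\pi_{\rm GPP}^L\propto\{(1-\xi)p_0^z+\xi B^zp_1^z\}^{1/z}.\tag{2}$$
It thus minimizes the criterion in which $\xi$ is replaced by the data-dependent weight $\xi B^z/(1-\xi+\xi B^z)$.

The closest earlier results concern *externally Bayesian* pooling rules, which are those that commute with updating. Genest (1984) and Genest et al. (1986) characterized such rules, and it is well known that the geometric mean is the only power mean among them. These results exclude exact optimality, but do not say how close to optimal a prior can be. Shen et al. (2026) and Reznik (2026) optimize the discounting within power prior families, under different criteria. We know of no earlier bound on the approximation factor over all priors.

## 3 Approximation

A *prior* is any probability density on $\Theta$. It may depend on $\pi_0$, $L_0$, $\xi$ and $\alpha$, but not on the current data. After hyperparameters are integrated out, this includes normalized power priors, commensurate priors and robust mixtures. The next definition is in the spirit of distortion in voting theory (Procaccia and Rosenschein, 2006).

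**Definition 2 (Approximation factor).** Let $\rho(\pi)$ be the least $C$ such that $J(\pi^L)\le CJ^*$ for every $L$ for which the posteriors exist, and let $\rho(\pi)=\infty$ if there is no such $C$. Put $\rho^*=\inf_\pi\rho(\pi)$.

**Assumption 1.** The function $\ln L_0$ is not essentially bounded.

This holds for every nonempty Gaussian, Bernoulli or multinomial historical sample on the usual parameter space.

Put $a=\max(\xi,1-\xi)$ and $b=1-a$. For $|\alpha|<1$, put
$$q=\frac1z=\frac2{1+\alpha},\qquad c=(a^q+b^q)^{1/q},$$
and for $0<w<1$ define
$$R_q(w)=\begin{cases}\dfrac1{1-w^{q-1}},&1<q\le2,\\[3mm]\dfrac{(q-1)w}{(1-w)-(1-w)^q},&q\ge2.\end{cases}$$

**Theorem 2 (Exact approximation factor).** Under Assumption 1,
$$\rho^*=\begin{cases}1,&\alpha=-1,\\[1mm]\min\Big\{R_q(b),\ \dfrac1{1-c}\Big\},&-1<\alpha<1,\\[2mm]\infty,&\alpha<-1\ \text{ or }\ \alpha\ge1.\end{cases}$$
For $|\alpha|<1$, we have $\rho(\pi_0)=R_q(\xi)$ and $\rho(\pi_1)=R_q(1-\xi)$. For $-1<\alpha\le0$, we have $\rho(\pi_{\rm PP})=1/(1-c)$.

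In particular, $\rho^*$ does not depend on the baseline prior, the historical data or the dimension.

**Corollary 1 (Gap and transition).** Suppose that Assumption 1 holds.

1. For every $\alpha\ne-1$, we have $\rho^*\ge1/a$, with equality exactly at $\alpha=0$.
2. As $\alpha\downarrow-1$, we have $\rho^*\to1/b\ge2$.
3. There is $\alpha_\xi\in(-1,0)$ such that $\pi_{\rm PP}$ is optimal for $-1\le\alpha\le\alpha_\xi$, and whichever of $\pi_0,\pi_1$ has weight $a$ is optimal for $\alpha_\xi\le\alpha<1$.

**Corollary 2 (Generalized power prior).** If $\operatorname{ess\,inf}L_0=0$ and $|\alpha|<1$, then
$$\rho(\pi_{\rm GPP})\ge\rho(\pi_0)=R_q(\xi).$$
As $\alpha\downarrow-1$, this bound is asymptotic to $2\xi/\{(1-\xi)(1+\alpha)\}$.

**Remark 1.** An externally Bayesian rule $T$ satisfies $T(p_0,p_1)=T(\pi_0,\pi_1)^L$, and the three optimal priors above all come from such rules. Theorem 2 therefore also gives the best worst-case factor of any externally Bayesian pooling of two opinions.

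## 4 Examples

**Example 1 (Equal weights).** For $\xi=1/2$, we have $c=2^{z-1}$ and $\alpha_\xi\approx-0.34$. Rounded values are as follows.

| $\alpha$ | $-0.9$ | $-0.5$ | $0$ | $0.5$ | $0.9$ |
|---|---|---|---|---|---|
| $R_q(1/2)$ | 19.0 | 3.43 | 2 | 4.85 | 27.9 |
| $1/(1-c)$ | 2.07 | 2.47 | 3.41 | 6.29 | 29.4 |
| $\rho^*$ | 2.07 | 2.47 | 2 | 4.85 | 27.9 |

**Example 2 (Gaussian location).** Let the $n\ge1$ current and $n_0\ge1$ historical observations be $\mathcal N(\theta,\sigma^2)$ with known variance, and let $\pi_0=\mathcal N(\mu_0,\tau_0^2)$. After an affine change of parameter,
$$L_0\propto e^{-\theta^2/2},\qquad p_0=\mathcal N\Big(m,\frac1\lambda\Big),\qquad p_1=\mathcal N\Big(\kappa m,\frac1{\lambda+1}\Big).\tag{3}$$
Here $\lambda=(n+\sigma^2/\tau_0^2)/n_0$ and $\kappa=\lambda/(\lambda+1)$, and $m$ ranges over $\mathbb R$ with the current sample mean.

Let $|\alpha|<1$ and $m\to\infty$. Then $B\to0$, so the posterior (2) merges with $p_0$, while $p_0$ and $p_1$ become mutually singular. By (1), $J(\pi_{\rm GPP}^L)/J^*\to\xi/(1-c)$. For $\alpha=0$ and $\xi=0.9$, this limit is about $9.5$, whereas full borrowing is always within the factor $10/9$.

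## 5 Theory

The proof of Theorem 2 uses likelihoods concentrated on two or three separated sets. We now show that the obstruction is already present in the model of Example 2.

### 5.1 Fixed Sample Size

In the next result, the prior may also depend on $n$.

**Theorem 3 (Gaussian lower bounds).** Fix $n$ in Example 2, and let $\pi$ be any prior.

1. If $\alpha<-1$ or $\alpha\ge1$, then $\sup_mJ(\pi^L)/J^*=\infty$.
2. If $|\alpha|<1$, then
$$\sup_m\{J(\pi^L)-J^*\}\ge\frac{c-a}{z(1-z)}.$$
For $0\le\alpha<1$, equality holds for whichever of $\pi_0,\pi_1$ has weight $a$.

### 5.2 Other Bounded Divergences

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\varphi(t)\sim(t-1)^2/2$ as $t\to1$ and $\varphi(t)=O(t)$ as $t\to\infty$. Put $D[g\|p]=\int p\,\varphi(g/p)$. Up to scaling, this class contains the Jensen–Shannon divergence, the Le Cam divergence and every $D_\alpha$ with $|\alpha|<1$.

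**Theorem 4 (Universal gap).** Define $J$ using any such $D$. In Example 2, every prior that does not depend on $n$ satisfies
$$\sup_{n,m}\frac{J(\pi^L)}{J^*}\ge\frac1{\max(\xi,1-\xi)}.$$
The bound is attained for the Hellinger divergence $D_0$.

## 6 Application

Suppose that each of $K$ arms has its own historical study. Let $\Theta=\mathbb R^K$ and $\pi_k\propto e^{\ell_k(\theta_k)}\pi_0$ for $1\le k\le K$, where each log-likelihood $\ell_k$ is continuous and tends to $-\infty$ at $\pm\infty$. Take positive weights $w_0,\dots,w_K$ summing to one, and let $w_*$ be the largest. Define $J$ and $\rho^*$ as before, with $p_k=\pi_k^L$. At $\alpha=-1$, the power prior proportional to $\prod_k\pi_k^{w_k}$ is exactly optimal.

**Theorem 5 (Several historical studies).** For $|\alpha|<1$,
$$\frac1{w_*}-1\le\rho^*\le R_q(1-w_*).$$
For $0\le\alpha<1$, the upper bound is exact:
$$\rho^*=\frac1{1-(1-w_*)^{q-1}}.$$
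In particular, equal weights give $\rho^*\ge K$ for all $|\alpha|<1$, and $\rho^*=K+1$ at $\alpha=0$.

## 7 Conclusion

The KL optimality of the power prior is isolated within the α-family. Any change of α forces a loss that is bounded away from zero, and no new prior improves on the best of three classical ones.

These conclusions concern the worst case of the divergence criterion with a fixed weight. They do not rank priors by frequentist risk, and they do not apply to empirical Bayes procedures, which can simply report $g^*$. The exact factor for $K\ge2$ studies and $-1<\alpha<0$ remains open.

# Supplementary Material

## A Auxiliary Results

The first lemma applies to any finite number of reference priors $\pi_i$. For an almost everywhere positive prior $\pi$, let $f_i=\ln(\pi_i/\pi)$, and let $S$ be the support of the law of $f=(f_i)_i$ under $\pi$.

Call positive probability vectors $g,p_0,p_1,\dots$ on a finite set *realizable* if there are distinct points $s^j\in S$ with
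$$p_i(j)\propto g(j)\exp(s_i^j)\qquad\text{for every }i.$$
Once the points are chosen, any one of these vectors can be prescribed, and it determines the others.

**Lemma 1 (Finite reduction).** Let $\alpha\ne-1$ and $\rho(\pi)<\infty$. Then $\pi>0$ almost everywhere, and all realizable vectors satisfy $J(g)\le\rho(\pi)J^*$. If $|\alpha|<1$, so do their limits.

In the next two lemmas, $u$ and $v$ are nonnegative functions on a measure space.

**Lemma 2.** If $q>1$, $0<w<1$, $\|u\|_q=1$ and $\|v\|_q\le1$, then
$$w\Big(1-\int u^{q-1}v\Big)\le R_q(w)\big(1-\|(1-w)u+wv\|_q\big).$$

**Lemma 3 (Weighted triangle inequality).** If $q\ge2$ and $\|u\|_q=\|v\|_q=1$, then
$$\|au+bv\|_q\le c+(1-c)\|u^av^b\|_q.$$

Refinements of the triangle inequality by an overlap term go back to Carbery (2009) and Carlen et al. (2018). We deduce Lemma 3 from the following result, which is Theorem 2.1 of Ivanisvili and Mooney (2019) written in different variables.

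**Lemma 4 (Ivanisvili and Mooney).** Let $q\ge2$, and let $U,V\in L^q$ be nonnegative. Let $X\ge Y\ge0$ be the numbers with $X^q+Y^q=\|U\|_q^q+\|V\|_q^q$ and $XY=\|UV\|_{q/2}$. Then $\|U+V\|_q\le X+Y$.

## B Proofs

We write $p(E)=\int_Ep$ for a density $p$.

### B.1 Proofs for Section A

**Proof for Lemma 1.** Suppose that $\pi$ vanishes on a set of positive measure. Choose a subset $E$ of that set, of positive measure, on which each $\ln(\pi_i/\pi_0)$ oscillates by at most $\eta$. Choose $E'\subset\{\pi>0\}$ of positive measure on which these functions are bounded. Take $L=1_E+\delta1_{E'}$ and let $\delta\to0$. Then
$$J^*\le J(p_0)\le O(\eta^2)+o(1).$$
However, $\pi^L(E')=1$ and $p_0(E')\to0$. By the data processing inequality, $J(\pi^L)$ stays above a positive constant independent of $\eta$. For small $\eta$, this contradicts $\rho(\pi)<\infty$.

Now take realizable vectors. For small $\eta$, the sets $E_j=\{|f-s^j|<\eta\}$ are disjoint and have positive $\pi$-measure. Put
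$$L=\sum_j\frac{g(j)}{\pi(E_j)}1_{E_j}.$$
Then $\pi^L(E_j)=g(j)$, and $\pi_i^L/\pi^L\to p_i(j)/g(j)$ uniformly on $E_j$ as $\eta\to0$. By Definition 1 and the formula for $g^*$, both $J(\pi^L)$ and $J^*$ converge to their values on the finite set. This proves the inequality.

For $0<z<1$, both sides are continuous on the closed probability simplices, so the inequality passes to limits. ∎

**Proof for Lemma 2.** We may assume $\|v\|_q=1$. Otherwise, adjoin an atom on which $u=0$ and which carries the missing norm of $v$. This leaves the left side unchanged and decreases the right side.

Put $\psi(x)=x^q-1-q(x-1)$ and $\chi(x)=\psi(1-w+wx)/w$. Both functions and their first derivatives vanish at $1$, and
$$\frac{\chi''(x)}{\psi''(x)}=w\Big(w+\frac{1-w}x\Big)^{q-2}.$$
This is nondecreasing for $q\le2$ and nonincreasing for $q\ge2$.

The monotone form of l'Hôpital's rule states that if $F$ and $G$ vanish at an endpoint of an interval and $G'\ne0$ inside it, then $F/G$ inherits the monotonicity of $F'/G'$. Apply it twice on each side of $1$. Since $\chi/\psi$ extends continuously to $1$, it is monotone on $(0,\infty)$, in the same direction as $\chi''/\psi''$. Its supremum is therefore
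$$\lim_{x\to\infty}\frac{\chi(x)}{\psi(x)}=w^{q-1}\quad(q\le2),\qquad\frac{\chi(0)}{\psi(0)}=\frac{(1-w)^q-1+qw}{(q-1)w}\quad(q\ge2).$$
In both cases this equals $1-1/R_q(w)$. Hence
$$w\psi(x)\le R_q(w)\,w\{\psi(x)-\chi(x)\}=R_q(w)\{1-w+wx^q-(1-w+wx)^q\}.$$
Set $x=v/u$ and multiply by $u^q$. The resulting inequality extends by continuity to $u=0$. Integrating, with $t=\|(1-w)u+wv\|_q$, gives
$$qw\Big(1-\int u^{q-1}v\Big)\le R_q(w)(1-t^q)\le qR_q(w)(1-t).\qquad∎$$

**Proof for Lemma 3.** For $0<x\le1$, put $r=(1+x^q)^{1/q}$ and $F(x)=1+x-r>0$. The function $k(t)=(1-t^{q-1})/(1-t^q)$ decreases on $(0,1)$, because it is the slope of the chord of the concave function $s^{1-1/q}$ between $t^q$ and $1$. Differentiation gives
$$F'(x)=1-(x/r)^{q-1}=k(x/r)\,r^{-q},$$
$$F(x)-xF'(x)=1-r^{1-q}=k(1/r)\,x^qr^{-q}.$$
Thus $F-xF'\le x^qF'\le x^2F'$, which means that $xF'/F\ge1/(1+x)$. For $x\le b/a$, the last quantity is at least $a$. Therefore
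$$F(x)/x^a\ \text{ is nondecreasing on }(0,b/a].\tag{4}$$

Let $\gamma=\|uv\|_{q/2}\le1$. If $\gamma=0$, the supports are disjoint and the lemma holds with equality. Otherwise, apply Lemma 4 to $au$ and $bv$, so that $X^q+Y^q=a^q+b^q$ and $XY=ab\gamma$. Since $\gamma\le1$, we have $X\ge a$ and $Y\le b$. Using (4), $aF(b/a)=1-c$ and $b\le a$, we obtain
$$\|au+bv\|_q-c\le XF(Y/X)\le(1-c)\Big(\frac Xa\Big)^b\Big(\frac Yb\Big)^a\le(1-c)\gamma^a.$$
Finally,
$$(uv)^{q/2}=\{(u^av^b)^q\}^{1/(2a)}(v^q)^{1-1/(2a)},$$
and $2a\ge1$. Hölder's inequality gives $\gamma^a\le\|u^av^b\|_q$. ∎

### B.2 Proofs for Section 3

We first record two facts that are also used in Section B.3.

If $\alpha\ge1$, then $J^*\le J((p_0+p_1)/2)$ and $p_i\le 2\cdot(p_0+p_1)/2$, so
$$J^*\ \text{ is bounded by a constant depending only on }\alpha.\tag{5}$$
If $\alpha<-1$, put $r=-z>0$ and $T=\int g^{1+r}(g^*)^{-r}\ge1$. Then (1) and the definition of $M$ give
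$$J(g)=\frac{N^{-r}T-1}{r(1+r)}\ge TJ^*,\qquad\min(p_0,p_1)\le M\le b^{-1/r}\min(p_0,p_1).\tag{6}$$

**Proof for Theorem 2.** The case $\alpha=-1$ is Theorem 1.

*Upper bounds.* Let $|\alpha|<1$. Lemma 2 with $u=p_i^z$, $v=p_{1-i}^z$ and $w=w_{1-i}$ states that $J(p_i)\le R_q(w_{1-i})J^*$. Hence $\rho(\pi_i)\le R_q(w_{1-i})$.

The posterior of the power prior is $g=G/Z$, where $G=p_0^{w_0}p_1^{w_1}$ and $Z=\int G$. By the arithmetic–geometric mean inequality, $w_0p_0^z+w_1p_1^z\ge G^z$. It follows that $z(1-z)J(g)\le1-Z^z$. For $q\ge2$, Lemma 3 gives $N^z\le c+(1-c)Z^z$, and so
$$z(1-z)J^*=1-N^z\ge(1-c)(1-Z^z).$$
Hence $\rho(\pi_{\rm PP})\le1/(1-c)$ for $q\ge2$.

*Three cases.* Let $\alpha\ne-1$ and $\rho(\pi)<\infty$. Since $f_1-f_0=\ln L_0+\text{const}$, Assumption 1 provides a sequence in $S$ along which $|s_1-s_0|\to\infty$. Pass to a subsequence on which both coordinates converge in $[-\infty,\infty]$. One of the following holds.

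- **(A)** One coordinate $s_i$ has a finite limit.
- **(B)** Both limits are infinite, with opposite signs.
- **(C)** Both limits are infinite, with the same sign.

In case (A), there are ordered pairs of points of $S$ whose increment tends to $0$ in coordinate $i$ and to $-\infty$ in coordinate $1-i$. Reversing the pairs changes $-\infty$ to $+\infty$. In cases (B) and (C), there are ordered triples whose two successive increments diverge in each coordinate, with the sign of that coordinate's limit.

*Lower bounds for $|\alpha|<1$.* In case (A), put $w=w_{1-i}$ and $\bar w=1-w$. Prescribing $p_i=(1-\epsilon,\epsilon)$ on the pairs yields the limit
$$g=p_i=(1-\epsilon,\epsilon),\qquad p_{1-i}=(1,0).$$
As $\epsilon\to0$,
$$z(1-z)J(g)=w\{1-(1-\epsilon)^{1-z}\}\sim w(1-z)\epsilon,$$
$$N=\{\bar w(1-\epsilon)^z+w\}^q+\bar w^q\epsilon=1-(\bar w-\bar w^q)\epsilon+O(\epsilon^2).$$
By (1) and Lemma 1, $\rho(\pi)\ge(q-1)w/(\bar w-\bar w^q)$.

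Prescribing $p_{1-i}$ on the reversed pairs yields the limit
$$g=p_i=(1,0),\qquad p_{1-i}=(1-\epsilon,\epsilon).\tag{7}$$
Now $z(1-z)J(g)\sim wz\epsilon$ and $N=1-(w-w^q)\epsilon+O(\epsilon^2)$, so $\rho(\pi)\ge1/(1-w^{q-1})$. Together, the two bounds give $\rho(\pi)\ge R_q(w_{1-i})$ in case (A).

In case (B), prescribe $g=(\epsilon,1-2\epsilon,\epsilon)$ on the triples. In the limit, $p_0$ and $p_1$ are the point masses at the two ends. Thus $N^z=c$ and $z(1-z)J(g)=1-\epsilon^{1-z}$. Letting $\epsilon\to0$ gives $\rho(\pi)\ge1/(1-c)$.

In case (C), the same choice makes $p_0$ and $p_1$ converge to the same point mass. Then $J^*=0<J(g)$, which contradicts Lemma 1.

The function $R_q$ is increasing in $w$. This is clear for $q\le2$. For $q\ge2$, it follows from
$$\frac{q-1}{R_q(w)}=\frac{1-(1-w)^q}{w}-1$$
and the concavity of $1-(1-w)^q$. Therefore $\rho^*\ge\min\{R_q(b),1/(1-c)\}$.

The prior $\pi_i$ falls under (A) with index $i$, and $\pi_{\rm PP}$ falls under (B), so their upper bounds are equalities. For $q\le2$, the minimum equals $R_q(b)$, because
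$$b^{q-1}\le2^{1-q}<2^{1/q-1}\le c.\tag{8}$$
The lower bound on $\rho^*$ is thus attained for every $q>1$.

*The range $\alpha\ge1$.* Some coordinate $i$ is unbounded on $S$. Hence there are realizable vectors with $g=(1-\epsilon,\epsilon)$ and $p_i\to(0,1)$. The limit of $D_\alpha[g\|p_i]$ is $(\epsilon^{1-z}-1)/\{z(z-1)\}$, or $\ln(1/\epsilon)$ when $z=1$. This is unbounded as $\epsilon\to0$, which contradicts Lemma 1 and (5).

*The range $\alpha<-1$.* Take $g$ uniform on the pairs or triples. Since $p_0\ne p_1$, we have $J^*>0$, and (6) gives $T\le\rho(\pi)$. The entries of $g^*$ are therefore bounded away from zero. By (6), the entries of $\min(p_0,p_1)$ have bounded ratios.

In case (A), however, this minimum tends to $(1/2,0)$. In cases (B) and (C), the same $p_i$ attains the minimum at two of the three points, and the logarithm of the ratio of those two values diverges. Each case gives a contradiction. ∎

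**Proof for Corollary 1.** As a function of $q$, the quantity $R_q(b)$ strictly decreases on $(1,2]$ to $R_2(b)=1/a$. On $[2,\infty)$, it equals $(b/a)(q-1)/(1-a^{q-1})$, which strictly increases to infinity. The quantity $1/(1-c)$ strictly decreases in $q$, with limit $1/b\ge1/a$. By (8), the two curves cross exactly once, at some $q>2$. All three claims now follow from Theorem 2. ∎

**Proof for Corollary 2.** For $\pi_{\rm GPP}$, we have $f_0=\text{const}-q\ln(1-\xi+\xi L_0^z)$, which has a finite limit as $L_0\to0$. Case (A) therefore applies with $i=0$. Finally, $R_q(\xi)\sim q\xi/(1-\xi)$ as $q\to\infty$. ∎

### B.3 Proofs for Section 5

We use the parametrization (3), and $C_1,C_2,\dots$ denote positive constants.

**Proof for Theorem 3.** Write $g_m=\pi^L$. For fixed $n$, these posteriors form an exponential family, $g_m(\theta)\propto e^{\lambda m\theta}g_0(\theta)$.

Let $I_0=[m-\sqrt m,\infty)$, $I_1=(-\infty,\kappa m+\sqrt m]$ and $W=\int e^{\lambda\theta}g_m$. Then
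$$W\ge e^{\lambda(m-\sqrt m)}g_m(I_0),\qquad g_{m+1}(I_1)\le e^{\lambda(\kappa m+\sqrt m)}/W.$$
Hence $g_m(I_0)\,g_{m+1}(I_1)\to0$ as $m\to\infty$. Meanwhile, $p_0(I_0)\to1$ at the data value $m$, and $p_1(I_1)\to1$ at the data value $m+1$. Consequently, there are an index $i$, a sequence of data values and sets $I$ such that
$$p_i(I)\to1,\qquad\pi^L(I)\to0.\tag{9}$$

*The range $\alpha\ge1$.* By (9) and data processing, $D_\alpha[\pi^L\|p_i]\to\infty$. The claim follows from (5).

*The range $|\alpha|<1$.* By Hölder's inequality and (9),
$$\int(\pi^L)^{1-z}p_i^z\le\pi^L(I)^{1-z}+p_i(I^c)^z\to0.$$
Thus $z(1-z)J(\pi^L)\ge b-o(1)$. Also $N\ge a^q+b^q$, so $z(1-z)J^*\le1-c$. Subtracting gives the lower bound, since $b-(1-c)=c-a$.

For the upper bound, let $q\le2$ and $w_i=a$, and put $Q=\int p_i^{1-z}p_{1-i}^z$. For $s,t\ge0$, differentiation in $t$ shows that $(s+t)^q\le s^q+qs^{q-1}t+t^q$. Therefore $N\le c^q+qa^{q-1}bQ$. By concavity of $t^z$ and $a\le c$, this gives $N^z\le c+bQ$. Hence
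$$z(1-z)\{J(p_i)-J^*\}=N^z-a-bQ\le c-a.$$

*The range $\alpha<-1$.* Suppose that the ratio is bounded. By (6), $T$ is bounded in $m$. Hölder's inequality then gives
$$g_m(E)\le C_1\,g^*(E)^{r/(1+r)}\quad\text{for every measurable }E.\tag{10}$$
The densities $p_0$ and $p_1$ cross at $\theta_m=(\kappa m^2-\ln\kappa)^{1/2}\sim\sqrt\kappa\,m$. Since $\kappa<\sqrt\kappa<1$, their logarithmic derivatives there have opposite signs and magnitude of order $m$. For large $m$, log-concavity gives
$$\min(p_0,p_1)(\theta)\le p_0(\theta_m)e^{-C_2m|\theta-\theta_m|}.$$
The same minimum is at least $C_3p_0(\theta_m)$ when $|\theta-\theta_m|\le1/m$. By (6) and (10),
$$g_m(|\theta-\theta_m|>t/m)\le C_4e^{-C_5t}\qquad(t\ge0).$$
The mean $\mu(m)$ of $g_m$ is therefore $\theta_m+O(1/m)$, which tends to infinity, and the variance is $O(m^{-2})$. But in this exponential family, $\mu'(m)=\lambda\operatorname{Var}_{g_m}(\theta)=O(m^{-2})$. Thus $\mu(m)$ stays bounded as $m\to\infty$, which is a contradiction. ∎

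**Proof for Theorem 4.** The assumptions on $\varphi$ imply
$$C_1(\sqrt t-1)^2\le\varphi(t)\le C_2(\sqrt t-1)^2.\tag{11}$$
By convexity, $D\le D_{\max}:=\varphi(0)+\lim_{t\to\infty}\varphi(t)/t$. By data processing, $D[g\|p]\to D_{\max}$ whenever there are sets $I$ with $p(I)\to1$ and $g(I)\to0$.

Suppose that $J(\pi^L)\le CJ^*$ for all $n$ and $m$, where $C<1/a$. Put
$$h=\pi/\pi_0,\qquad H_\lambda(m)=\int hp_0\in(0,\infty),\qquad\epsilon=\lambda^{-1/2},$$
so that $\pi^L=hp_0/H_\lambda(m)$. Comparison with the finite integral at $n=1$ shows that, for fixed $m$ and $n\to\infty$,
$$\int_{|\theta-m|>1}hp_0=O(e^{-\lambda/4}).\tag{12}$$

*Step 1: $\ln h$ is locally Lipschitz.* Uniformly for $m$ in a compact interval, (3) and (11) give $J^*\le J(p_0)=O(\epsilon^2)$. Hence
$$\int\Big(\sqrt{h/H_\lambda(m)}-1\Big)^2p_0=O(\epsilon^2).$$
Let $m\le m'\le m+\epsilon$. The densities $\mathcal N(m,\epsilon^2)$ and $\mathcal N(m',\epsilon^2)$ are both at least $C_3/\epsilon$ on $[m,m+\epsilon]$. By Cauchy–Schwarz, the average of $\sqrt h$ over that interval equals both $\sqrt{H_\lambda(m)}\,(1+O(\epsilon))$ and $\sqrt{H_\lambda(m')}\,(1+O(\epsilon))$. Chaining these comparisons gives, throughout the compact interval and for large $n$,
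$$|\ln H_\lambda(m)-\ln H_\lambda(m')|\le C_4(|m-m'|+\epsilon).$$
By (12), $H_\lambda\to h$ at the Lebesgue points of $h$. Thus $h(m)\le e^{C_4|m-m'|}h(m')$ at those points. Since $h$ is not almost everywhere zero, it has a positive version whose logarithm is locally Lipschitz.

*Step 2: the prior borrows partially almost everywhere.* Let $h_1,h_2$ be positive, locally Lipschitz and differentiable at $m$, and suppose that they satisfy (12). Let $g_j\propto h_jp_0$ and $d_j=(\ln h_j)'(m)$.

Substitute $\theta=m+\epsilon t$, so that $t$ is standard normal under $p_0$. Dominated convergence and (12) give $\int h_jp_0=h_j(m)(1+o(\epsilon))$. Hence $(g_1/g_2-1)/\epsilon\to(d_1-d_2)t$ pointwise, and this quotient is bounded by $C_5(1+|t|)$ on $|\epsilon t|\le1$. By (11), (12) and dominated convergence,
$$\lambda D[g_1\|g_2]\to\tfrac12(d_1-d_2)^2.\tag{13}$$

At each $m\ne0$ where $h$ is differentiable, write $(\ln h)'(m)=-s(m)m$. Apply (13) with $h_1\in\{h,L_0^\xi\}$ and $h_2\in\{1,L_0\}$. This gives
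$$\lambda J(\pi^L)\to\tfrac12m^2\{w_0s^2+w_1(1-s)^2\},\qquad\lambda J^*\le\lambda J(\pi_{\rm PP}^L)\to\tfrac12m^2ab.$$
Therefore $w_0s^2+w_1(1-s)^2\le Cab$. Both weights are at least $b$, so $|s|$ and $|1-s|$ are at most $\sqrt{Ca}$. Thus $\delta\le s\le1-\delta$ almost everywhere, where $\delta=1-\sqrt{Ca}>0$.

*Step 3: partial borrowing fails under conflict.* Fix $n$, let $m\to\infty$, and write $g=\pi^L$. Almost everywhere,
$$(\ln g)'(\theta)=\lambda m-(\lambda+s(\theta))\theta.$$
So $g$ increases to the left of $\theta_-=\lambda m/(\lambda+1-\delta)$ and decreases to the right of $\theta_+=\lambda m/(\lambda+\delta)$. Since $g$ integrates to one, $g(\theta)\le1/(\theta_--\theta)$ for $\theta<\theta_-$, and $g(\theta)\le1/(\theta-\theta_+)$ for $\theta>\theta_+$.

Both $\theta_--\kappa m$ and $m-\theta_+$ are positive multiples of $m$. Thus $g$ gives mass $O(m^{-1/2})$ to the intervals of radius $\sqrt m$ around $\kappa m$ and $m$. These intervals carry almost all the mass of $p_1$ and $p_0$, respectively. It follows that $J(g)\to D_{\max}$, whereas $J^*\le\min_iJ(p_i)\le bD_{\max}$. Hence $C\ge1/b\ge1/a$, which is a contradiction.

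For $D_0$, the bound is attained by Theorem 2, since $R_2(b)=1/a$. ∎

### B.4 Proofs for Section 6

**Proof for Theorem 5.** For the upper bound, choose $k$ with $w_k=w_*$. Apply Lemma 2 with $u=p_k^z$, $w=1-w_*$ and $v=\sum_{j\ne k}w_jp_j^z/w$. Minkowski's inequality gives $\|v\|_q\le1$, so $\rho(\pi_k)\le R_q(1-w_*)$.

The lower bound adapts the Condorcet cycle behind Arrow's (1951) theorem. Let $\rho(\pi)<\infty$, and use the notation of Lemma 1. For $x,y\in\mathbb R^K$, put
$$\theta^k=(y_1,\dots,y_k,x_{k+1},\dots,x_K),\qquad0\le k\le K.$$
For almost every $(x,y)$, all the points $f(\theta^k)$ lie in $S$. Given $\Delta>0$, the conditions
$$|\ell_k(x_k)-\ell_k(y_k)-\Delta|<1/\Delta,\qquad1\le k\le K,$$
define a nonempty open set. Choose $(x,y)$ with both properties, and let $\Delta\to\infty$.

Call $\theta^{k-1}\to\theta^k$ step $k$, and call $\theta^K\to\theta^0$ step $0$. Recall that $f_j-f_0=\ell_j+\text{const}$ for $j\ge1$. Hence, for each step $k$, there is a number $d_k$ such that $f_j$ changes by $d_k+o(1)$ for $j\ne k$, while $f_k$ changes by $d_k-\Delta+o(1)$. The changes of $f_0$ around the cycle sum to zero, so $\sum_kd_k=\Delta+o(1)$. Along a subsequence, some fixed $k$ therefore satisfies
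$$d_k\ge\frac{\Delta}{K+1}-o(1).$$

Consider realizable vectors on the two endpoints of that step, described by the odds of the second point against the first. If $g$ has odds $te^{-d_k}$, then $p_k$ has odds $te^{-\Delta+o(1)}$, and every other $p_j$ has odds $te^{o(1)}$.

Taking $t=e^{\Delta/(2K+2)}$ gives the limit $g=p_k=(1,0)$ and $p_j=(0,1)$ for $j\ne k$. Bounding $J^*$ by the value of $J$ at $(0,1)$ yields
$$\rho(\pi)\ge\frac{1-w_k}{w_k}\ge\frac1{w_*}-1.$$
Taking $t=\epsilon/(1-\epsilon)$ gives configuration (7), with total weight $w=1-w_k$ on $(1-\epsilon,\epsilon)$. Letting $\epsilon\to0$ yields
$$\rho(\pi)\ge\frac1{1-(1-w_k)^{q-1}}\ge\frac1{1-(1-w_*)^{q-1}}.$$
For $q\le2$, this matches the upper bound. ∎
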